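# The Price of a Common Latent Space: Optimal Stable Embedding of Multilayer Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedding of several graphs on a common set of nodes is *stable* if nodes which behave alike are treated alike, whichever graphs they are observed in. This is the main attraction of unfolded adjacency spectral embedding, and we determine what it costs. For $k$ graphs of bounded rank whose unfolding has rank $d$, the minimax squared error per node over all asymptotically stable embeddings is $(1+o(1))\,d(1-k^{-2/d})$, in units of the edge variance. Embedding the graphs separately has bounded error. Unfolded spectral embedding, in any dimension, has error at least of order $\min(d,k,\text{degree})$. The optimum is attained in polynomial time by a new nonlinear embedding. For the dynamic stochastic block model we obtain sharp thresholds. In particular, a stable embedding into $\mathbb R^D$ can keep two changing communities linearly separated when the degree exceeds an explicit constant times $\log(k/D)$, and does no better than chance below this level.

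## 1 Introduction

Many systems are recorded as a collection of graphs on the same nodes, with one graph for each time window or type of interaction. For a single graph, spectral embedding is well understood as an estimator of the latent positions of a generalised random dot product graph [21]. For several graphs, one may seek a single position for each node [3], a problem whose optimal rates have recently been studied [1]. Alternatively, one may seek a position for each node *in each graph*, so that behaviour can be compared between graphs [17]. We are concerned with the second problem.

Jones and Rubin-Delanchy [15] introduced the multilayer random dot product graph (MRDPG) and unfolded adjacency spectral embedding (UASE), which factorises the matrix $\mathbf A=[\mathbf A^{(1)}|\cdots|\mathbf A^{(k)}]$. They observed that the $k$ right embeddings lie in a common space and can be compared without alignment. Gallagher, Jones and Rubin-Delanchy [11] named the underlying property *stability*: two nodes with the same connection probabilities, in the same graph or not, receive the same position with the same error distribution. They proved it for UASE with $k$ and the dimension fixed, and showed that several alternatives lack it. Davis et al. [7] extended stability to label-invariant methods applied to the unfolding, and there are now attributed [6] and Laplacian [8] versions.

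These works show that particular methods are stable. To our knowledge, it has not been determined how accurate a stable embedding can be, or whether stability costs anything at all. The question matters most when there are many graphs, since each may add new directions to the unfolding.

We show that stability amounts to forgetting which graph a node was seen in. A lone node in one graph might behave like a typical node of another, and the graph in which it appears is then no guide to its behaviour. Stability obliges us to treat the typical node in the same way as the stray. The right benchmark is therefore the Bayes rule for a column of $\mathbf A$ whose label has been removed. We prove that stable embeddings cannot beat this rule (Theorem 1), and construct one which matches it (Theorem 2). This leads to the exact minimax risk (Theorem 3),

$$\Psi=d\,(1-k^{-2/d}).$$

When $d\ll\log k$ this is about $d$, the variance of a linear projection. When $d\gg\log k$ it is about $2\log k$, which can be exponentially smaller than the error of UASE.

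The benchmark is Robbins' compound decision oracle [20], which has been compared with permutation-invariant rules in [12, 23]. Our lower bounds assume no invariance of the procedure. The factor $2\log k$ recalls risk inflation in variable selection [10], and our thresholds are of the all-or-nothing type studied in [18]. Several tools come from information theory and are credited where they are used.

Section 2 gives the definitions and main results. Section 3 treats the dynamic stochastic block model, Section 4 makes a comparison with existing methods, and Section 5 concludes. Proofs are in the Appendix.

## 2 Stable embedding of the multilayer random dot product graph

**Definition 1** (The model). Fix $c\in(0,1)$ and an integer $d_0\ge4$. Let $\mathcal P$ be the set of unfoldings $\mathbf P=[\mathbf P^{(1)}|\cdots|\mathbf P^{(k)}]$ of rank at most $d$, in which each layer $\mathbf P^{(r)}$ is a symmetric $n\times n$ matrix of rank at most $d_0$ with entries in $[c\rho,\rho]$. We observe symmetric matrices $\mathbf A^{(r)}$ with independent entries $\mathbf A^{(r)}_{ij}\sim\mathrm{Bern}(\mathbf P^{(r)}_{ij})$ for $i\le j$ and $r\le k$.

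This is an undirected MRDPG conditioned on its latent positions. No eigenvalue gap is assumed. We allow loops for convenience. A procedure may ignore them, so our lower bounds also hold for hollow matrices.

The unfolding has $N=nk$ columns, indexed by node–layer pairs $a=(j,r)$. We call the column $\mathbf P_a\in\mathbb R^n$ the *behaviour* of $a$, and write $f_a$ for the product Bernoulli law of $\mathbf A_a$.

**Definition 2** (Embeddings, risk and stability). An *embedding* is any randomised procedure which maps $\mathbf A$ to points $\hat{\mathbf Y}_a$ in a Euclidean space, together with a decoder $\psi$ from that space to $\mathbb R^n$. Put $\hat{\mathbf P}_a=\psi(\hat{\mathbf Y}_a)$ and

$$\ell(p,q)=\frac{\|p-q\|^2}{\rho},\qquad R(\mathbf P)=\frac1N\sum_a\mathbb E\,\ell(\mathbf P_a,\hat{\mathbf P}_a).$$

Consider all $\mathbf P\in\mathcal P$ and all $a,b$ with $\mathbf P_a=\mathbf P_b$. The embedding is:

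- *$\varepsilon$-stable* if the distribution functions of $\ell(\mathbf P_a,\hat{\mathbf P}_a)$ and $\ell(\mathbf P_b,\hat{\mathbf P}_b)$ always differ by at most $\varepsilon$;
- *strongly $\varepsilon$-stable* if the laws of $(\psi,\hat{\mathbf Y}_a)$ and $(\psi,\hat{\mathbf Y}_b)$ are always within $\varepsilon$ in total variation.

For UASE, $\psi$ is multiplication by the left embedding. Including the decoder removes the ambiguity in the latent positions. Both notions are uniform, finite-sample versions of the property in [11], and the second implies the first. Our lower bounds assume only the first, while our construction satisfies the second.

**Definition 3** (Posterior unfolded embedding, PUE). Fix $\delta\in(0,1/8]$. A *round* consists of three steps.

1. Draw $\gamma$ uniformly from $[1-3\delta,1-2\delta]$. Independently place each node in $T_1$, $T_2$ or $S$ with probabilities $\delta,\delta,\gamma$, and otherwise in none of them.
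2. For $l=1,2$, estimate every layer from its edges with an endpoint in $T_l$, by the spectral method of Proposition 7. Call the resulting unfolding $\tilde{\mathbf P}^l$.
3. For $x\in\{0,1\}^n$, define $\phi_l(x)\in\mathbb R^n$ by
$$\phi_l(x)_i=\frac{\sum_b\tilde{\mathbf P}^l_{ib}\,w_{ib}}{\sum_b w_{ib}},\qquad w_{ib}=\prod_{i'\in S\setminus\{i\}}(\tilde{\mathbf P}^l_{i'b})^{x_{i'}}(1-\tilde{\mathbf P}^l_{i'b})^{1-x_{i'}}.$$
Let $\Phi(x)$ agree with $\phi_1(x)$ outside $T_1$ and with $\phi_2(x)$ on $T_1$.

Rounds are repeated with independent randomisation, and node $j$ uses the map $\Phi$ of the first round in which $j\notin T_1\cup T_2$. Let $\mathbf U$ contain the $d$ leading left singular vectors of the first round's $\tilde{\mathbf P}^1$. The PUE is

$$\hat{\mathbf Y}_a=\mathbf U^\top\Phi(\mathbf A_a),\qquad\psi(y)=\mathbf Uy.$$

Up to scaling, UASE projects each column onto an estimate of the same subspace. The PUE first passes the column through a common nonlinear denoiser. The expected number of rounds is $O(\log n)$, so the expected running time is polynomial in $N$.

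### 2.1 Asymptotics and sparsity

Limits are taken as $n\to\infty$, with $k\ge2$, $d\le n$ and $\rho\le1/2$ depending on $n$. We write $\lambda=n\rho\ge1$ for the scale of the degrees within a layer. Since $\ell(\mathbf P_a,0)\asymp\lambda$, the relative error vanishes exactly when $R=o(\lambda)$. Constants $C$ depend only on fixed parameters such as $c$ and $d_0$. A *$\gamma$-sample* of a set retains each element independently with probability $\gamma$.

### 2.2 Theoretical results

Fix $\mathbf P$. Choose a column $a$ uniformly, draw $x\sim f_a$, and let $S$ be a $\gamma$-sample of the nodes. Our benchmark is

$$\mathcal B(\gamma)=\mathbb E\,\ell\bigl(\mathbf P_a,\ \mathbb E[\mathbf P_a\mid S,x_S]\bigr).$$

This is the risk of an oracle who knows $\mathbf P$ and sees a fraction $\gamma$ of a column, but is not told which column it is.

**Theorem 1** (Stability forces the label to be forgotten). *Let $\mathbf P\in\mathcal P$ have rank at most $d-1$ and layers of rank at most $d_0-2$, and put*

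$$\Delta=\max_{a,b}\sum_i\frac{(\mathbf P_{ia}-\mathbf P_{ib})^2}{\mathbf P_{ib}(1-\mathbf P_{ib})}\le\frac{2\lambda}{c}.$$

*Every $\varepsilon$-stable embedding satisfies*

$$R(\mathbf P)\ge\mathcal B(1)-\Delta\bigl(\varepsilon+k^{-1}+(e^\Delta/N)^{1/2}\bigr).$$

The bound holds at each individual $\mathbf P$, even for an embedding designed with that $\mathbf P$ in mind. The next result matches it, at the expense of a small fraction of the data.

**Theorem 2** (Oracle inequality for the PUE). *The PUE is strongly $4\delta$-stable, and for every $\mathbf P\in\mathcal P$,*

$$R(\mathbf P)\le\frac{\mathcal B(1-3\delta)}{(1-2\delta)(1-\rho)}+C\delta^{-3}.$$

Theorem 1 is informative when $\Delta$ is below $\log N$. Our main result needs no such restriction, and places no upper limit on $k$.

**Theorem 3** (Exact minimax risk of stable embedding). *Suppose that $\rho\to0$, $\min(d,\log k)\to\infty$ and $\lambda/\min(d,\log k)\to\infty$, and let $\Psi=d(1-k^{-2/d})$.*

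1. *Every $o(1)$-stable embedding, of any dimension and with any decoder, has $\sup_{\mathcal P}R\ge(1-o(1))\Psi$.*
2. *The PUE with $\delta=\Psi^{-1/4}$ is strongly $o(1)$-stable and has $\sup_{\mathcal P}R\le(1+o(1))\Psi$.*

## 3 The dynamic stochastic block model

The cost of stability also appears in a standard model with no stray nodes. Let the memberships $(Z_i^{(r)})_{r\le k}$ of the nodes be independent copies of a fixed stationary, irreducible, aperiodic Markov chain on $\{1,\dots,K\}$, with stationary law $\pi$. Let

$$\mathbf P^{(r)}_{ij}=\rho\,\mathbf B_{Z_i^{(r)}Z_j^{(r)}},$$

where $\mathbf B$ is a fixed symmetric matrix with entries in $[c,1]$. Stability refers to the class $\mathcal P$ with $d_0\ge K+2$ and $d=Kk+1$. Throughout this section

$$k\to\infty,\qquad\lambda/\log k\to\tau\in(0,\infty),\qquad k\le n^{c_0},$$

where $c_0>0$ is a sufficiently small constant depending on $\tau$ and $c$. Performance is averaged over the memberships.

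### 3.1 Recovery of behaviours

For each community $z$, define

$$\bar B_z=\sum_y\pi_y\mathbf B_{yz},\qquad V_z=\sum_y\pi_y(\mathbf B_{yz}-\bar B_z)^2,\qquad I_z=\sum_y\pi_y\mathbf B_{yz}\log\frac{\mathbf B_{yz}}{\bar B_z}.$$

**Theorem 4** (Sharp thresholds). *Suppose that $\tau I_z\ne1$ for all $z$, and put $V=\sum_{z:\tau I_z<1}\pi_zV_z$. Every $o(1)$-stable embedding has $\mathbb E R\ge\lambda(V-o(1))$. The PUE with $\delta=\lambda^{-1/4}$ has $\mathbb ER\le\lambda(V+o(1))$.*

The quantity $\lambda V_z$ is the error made by predicting a node's links from its degree alone. Each community therefore has a horizon of about $e^{\lambda I_z}$ snapshots. Within it, the behaviour of its members can be recovered almost perfectly. Beyond it, no stable embedding improves on their degrees, although every snapshot on its own can be estimated consistently. The governing constant $I_z$ is a mutual information, in contrast with the Chernoff information used to compare left embeddings in [15].

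### 3.2 Dimension considerations

A point cloud might display the communities without allowing behaviours to be reconstructed. We therefore give a result which involves no decoder.

Take $K=2$, with memberships independent and uniform across layers, and let $\mathbf B$ have diagonal entries $p$ and off-diagonal entries $q\neq p$. Both communities have

$$I_z=I=\frac p2\log\frac{2p}{p+q}+\frac q2\log\frac{2q}{p+q}.$$

A procedure now returns points $\hat{\mathbf Y}_a\in\mathbb R^D$ and a halfspace $H_r$ for each layer. Its *accuracy* is the expected proportion of pairs $a=(j,r)$ for which the event $\hat{\mathbf Y}_a\in H_r$ correctly indicates whether $Z_j^{(r)}=Z_1^{(r)}$. We call it $\varepsilon$-stable if, for all $\mathbf P\in\mathcal P$ and all $r$,

$$|\mathbb P(\hat{\mathbf Y}_a\in H_r)-\mathbb P(\hat{\mathbf Y}_b\in H_r)|\le\varepsilon\quad\text{whenever }\mathbf P_a=\mathbf P_b.$$

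**Theorem 5** (Dimension against degree). *Suppose that $\log D/\log k\to\kappa\in[0,1)$.*

1. *If $\tau I<1-\kappa$, every $o(1)$-stable procedure has accuracy at most $1/2+o(1)$. This holds even if the procedure is selected with knowledge of the memberships.*
2. *If $\tau I>1-\kappa$, a polynomial-time $o(1)$-stable procedure has accuracy $1-o(1)$.*

On the logarithmic scale, a stable embedding can thus hold $De^{\lambda I}$ snapshots. Its capacity is linear in the dimension and exponential in the degree.

## 4 Comparison with existing methods

The reconstruction given by UASE is $\mathbf U_{\mathbf A}\mathbf U_{\mathbf A}^\top\mathbf A$, where $\mathbf U_{\mathbf A}$ holds the leading left singular vectors of $\mathbf A$. The next result covers it for any choice of dimension. It also covers projection onto any other estimate of the common subspace.

**Proposition 6.** *Suppose that $\hat{\mathbf P}=\mathbf M\mathbf A$, where $\mathbf M$ depends arbitrarily on the data and $\|\mathbf M\|\le1$. If $\min(d,k,\lambda)\ge C$, then $\sup_{\mathcal P}R\ge\min(d,k,\lambda)/C$.*

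Proposition 7 with $\delta=1$ describes separate spectral embedding of the layers. Under the conditions of Theorem 3 we obtain the following comparison.

| Method | Worst-case risk |
|---|---|
| Separate embeddings (not stable) | $O(1)$ |
| Best stable embedding (PUE) | $(1+o(1))\,d(1-k^{-2/d})$ |
| UASE, in any dimension | $\Omega(\min(d,k,\lambda))$ |

Suppose that each graph brings its own structure, so that $d\asymp k$. Uniform consistency of UASE then requires $\lambda\gg k$, whereas $\lambda\gg\log k$ suffices for the PUE.

## 5 Conclusion

Placing many graphs in one latent space has an unavoidable statistical cost. This cost is at most logarithmic in the number of graphs, and is far smaller than the one paid by linear methods.

Our results assume edge probabilities of a common order and layers of bounded rank. The exact constant requires $\rho\to0$, at any rate, and the block model thresholds require $k\le n^{c_0}$. The PUE takes $\rho$, $c$ and $d$ as inputs and is stable only up to a vanishing tolerance. We do not know whether exact stability costs more.

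## References

[1] J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

[2] N. Alon, P. Frankl and V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

[3] J. Arroyo, A. Athreya, J. Cape, G. Chen, C. E. Priebe and J. T. Vogelstein. Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.*, 2021.

[4] A. Ashikhmin, G. Kramer and S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. *IEEE Trans. Inf. Theory*, 2004.

[5] F. Bach. Sharp analysis of low-rank kernel matrix approximations. *COLT*, 2013.

[6] E. Ceccherini, I. Gallagher, A. Jones and D. Lawson. Unsupervised attributed dynamic network embedding with stability guarantees. arXiv:2503.02859, 2025.

[7] E. Davis, I. Gallagher, D. J. Lawson and P. Rubin-Delanchy. A simple and powerful framework for stable dynamic network embedding. arXiv:2311.09251, 2023.

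[8] H. Ezoe, H. Matsumoto and R. Hisano. Unfolded Laplacian spectral embedding: a theoretically grounded approach to dynamic network representation. arXiv:2508.12674, 2025.

[9] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 1992.

[10] D. P. Foster and E. I. George. The risk inflation criterion for multiple regression. *Ann. Statist.*, 1994.

[11] I. Gallagher, A. Jones and P. Rubin-Delanchy. Spectral embedding for dynamic networks with stability guarantees. *NeurIPS*, 2021.

[12] E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. arXiv:0802.1319, 2008.

[13] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory*, 2011.

[14] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.

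[15] A. Jones and P. Rubin-Delanchy. The multilayer random dot product graph. arXiv:2007.10455, 2020.

[16] C. M. Le, E. Levina and R. Vershynin. Concentration and regularization of random graphs. *Random Structures Algorithms*, 2017.

[17] K. Levin, A. Athreya, M. Tang, V. Lyzinski, Y. Park and C. E. Priebe. A central limit theorem for an omnibus embedding of multiple random graphs and implications for multiscale network inference. arXiv:1705.09355, 2017.

[18] J. Niles-Weed and I. Zadik. The all-or-nothing phenomenon in sparse tensor PCA. *NeurIPS*, 2020.

[19] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika*, 1993.

[20] H. Robbins. Asymptotically subminimax solutions of compound statistical decision problems. *Proc. Second Berkeley Symp.*, 1951.

[21] P. Rubin-Delanchy, J. Cape, M. Tang and C. E. Priebe. A statistical interpretation of spectral embedding: the generalised random dot product graph. *J. R. Stat. Soc. B*, 2022.

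[22] S. Verdú. Mismatched estimation and relative entropy. *IEEE Trans. Inf. Theory*, 2010.

[23] A. Weinstein. On the minimum attainable risk in permutation invariant problems. arXiv:2110.06250, 2021.

## Appendix

We begin with five auxiliary results, and write $\operatorname{av}$ for a uniform average. The first concerns a Nyström estimator, which we analyse through ridge leverage scores in the spirit of [5].

**Proposition 7.** *Let $T$ be a $\delta$-sample of the nodes, with $0<\delta\le1$. From the edges with an endpoint in $T$, one can compute in polynomial time a matrix $\tilde{\mathbf P}$ with entries in $[c\rho,\rho]$ such that $\mathbb E\operatorname{av}_a\ell(\mathbf P_a,\tilde{\mathbf P}_a)\le C\delta^{-2}$.*

*Proof.* We treat one layer, which we denote by $\mathbf P$, and use the following result [16, Theorem 2.1]. Consider a graph with independent edges of probabilities $p_{ij}$, and let $d_*=n\max p_{ij}$. With probability at least $1-1/n$, deleting the edges at any set of at most $10n/d_*$ vertices leaves an adjacency matrix within $C(\sqrt{d_*}+\sqrt{d'})$ of the original mean in spectral norm. Here $d'$ is the resulting maximum degree.

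Apply this to the loopless graph of edges meeting $T$, deleting the edges at vertices of degree above $2\lambda$. By Chernoff's and Markov's inequalities, there are more than $10n/\lambda$ such vertices with probability at most $\lambda e^{-\lambda/3}$. Outside an event of probability $n^{-1}+\lambda e^{-\lambda/3}\le C/\lambda$, we obtain estimates of $\mathbf C=\mathbf P_{\cdot T}$ and $\mathbf W=\mathbf P_{TT}$ with

$$\|\tilde{\mathbf C}-\mathbf C\|,\ \|\tilde{\mathbf W}-\mathbf W\|\le\nu:=C_0\sqrt\lambda,$$

where $C_0\geq1$ is absolute. Let $\tilde{\mathbf W}^\dagger$ invert $\tilde{\mathbf W}$ on its eigenspaces with eigenvalue exceeding $\nu$ in modulus, and vanish on the others. The estimator is $\mathbf G=\tilde{\mathbf C}\tilde{\mathbf W}^\dagger\tilde{\mathbf C}^\top$, clipped entrywise to $[c\rho,\rho]$. Its loss is at most $\lambda$, so the exceptional event contributes $O(1)$.

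Define

$$h_j(T)=\mathbf P_j^\top(\mathbf C\mathbf C^\top+\nu^2\mathbf I)^{-1}\mathbf P_j,\qquad\alpha=\sum_jh_j(T).$$

Ridge regression, with $\mathbf L=(\mathbf C^\top\mathbf C+\nu^2\mathbf I)^{-1}\mathbf C^\top\mathbf P$, gives

$$\mathbf P=\mathbf C\mathbf L+\mathbf E,\qquad\|\mathbf E\|_F^2+\nu^2\|\mathbf L\|_F^2=\nu^2\alpha.$$

The rows in $T$ read $\mathbf C^\top=\mathbf W\mathbf L+\mathbf E_{T\cdot}$. It follows that

$$\mathbf P=\mathbf L^\top\mathbf W\mathbf L+\mathbf E_{T\cdot}^\top\mathbf L+\mathbf E,\qquad\tilde{\mathbf C}^\top=\tilde{\mathbf W}\mathbf L+\mathbf F,\quad\|\mathbf F\|\le\nu(1+2\sqrt\alpha).$$

Expand $\mathbf G$ using $\|\tilde{\mathbf W}\tilde{\mathbf W}^\dagger\tilde{\mathbf W}-\mathbf W\|\le2\nu$, $\|\tilde{\mathbf W}\tilde{\mathbf W}^\dagger\|\le1$ and $\|\tilde{\mathbf W}^\dagger\|\le1/\nu$. This gives $\|\mathbf G-\mathbf P\|\le C\nu(1+\alpha)$. By Weyl's inequality $\mathbf G$ has rank at most $d_0$, so the average loss is at most $\|\mathbf G-\mathbf P\|_F^2/\lambda\le C(1+\alpha)^2$.

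Since $\|\mathbf P_i\|^2\le\nu^2$, we have $h_j(T)\le3h_j(T\cup\{i,j\})$. Hence

$$\mathbb E[h_ih_j]\le9\delta^{-2}\,\mathbb E[h_ih_j1\{i,j\in T\}].$$

As $\sum_{j\in T}h_j\le\operatorname{rank}\mathbf C\le d_0$, we conclude that $\mathbb E\alpha^2\le9d_0^2\delta^{-2}$. ∎

The next result combines the erasure area theorem [4] with the idea of mismatched estimation [22].

**Proposition 8.** *Let $\mu,\tilde\mu$ be mixtures of product Bernoulli laws with parameters in $(0,\rho]$. Let $x\sim\mu$, and let $S$ be a $u$-sample of a set $J$ of coordinates. Put $m_i=\mu(x_i=1\mid x_{S\setminus\{i\}})$, and define $\tilde m_i$ likewise from $\tilde\mu$. Then*

$$\int_0^1\sum_{i\in J}\frac{\mathbb E(m_i-\tilde m_i)^2}\rho\,du\le2\,\mathrm{KL}(\mu\|\tilde\mu).$$

*Proof.* The polynomial $\mathcal K(u)=\mathbb E\,\mathrm{KL}(\mu_S\|\tilde\mu_S)$ has $\mathcal K(0)=0$ and $\mathcal K(1)\le\mathrm{KL}(\mu\|\tilde\mu)$. Its derivative is the sum over $i\in J$ of the expected increments from $S\setminus\{i\}$ to $S\cup\{i\}$. By the chain rule, the $i$th term is $\mathbb E\,\mathrm{KL}(\mathrm{Bern}(m_i)\|\mathrm{Bern}(\tilde m_i))$. This is at least $\mathbb E(m_i-\tilde m_i)^2/(2\rho)$, because $m_i,\tilde m_i\le\rho$. ∎

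For $\mu=\operatorname{av}_af_a$ we have $m_i=\mathbb E[\mathbf P_{ia}\mid x_{S\setminus\{i\}}]$. With $S$ a $\gamma$-sample of all the nodes, define the leave-one-out risk

$$\mathcal M(\gamma)=\sum_i\mathbb E(\mathbf P_{ia}-m_i)^2/\rho.$$

Both $\mathcal M$ and $\mathcal B$ are non-increasing. The differential inequality in the next proof is a Bernoulli counterpart of the Gaussian single-crossing argument [13].

**Proposition 9.** *For $\mathbf P\in\mathcal P$ we have $\mathcal B\le\mathcal M\le\mathcal B/(1-\rho)$. Moreover, for $0<\delta<\gamma<1$,*

$$(\gamma-\delta)\,\mathcal B(\gamma)\le\Psi+2d_0\log(1/\delta).$$

*Proof.* Clearly $\mathcal B\le\mathcal M$. Given $a$ and $x_{S\setminus\{i\}}$, the event $x_i=0$ has probability at least $1-\rho$. On this event, any estimator based on $x_S$ is a function of $x_{S\setminus\{i\}}$. Hence $\mathcal B\ge(1-\rho)\mathcal M$.

Let $\Sigma=\operatorname{Cov}(\mathbf P_a\mid x_S)$. For $i\notin S$, the conditional covariance of $\mathbf P_a$ with the binary variable $x_i$ is $\Sigma e_i$. Revealing $x_i$ therefore reduces the expected squared error by $\|\Sigma e_i\|^2/(m_i(1-m_i))$. Consequently

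$$-\mathcal B'(\gamma)\ge\frac1{(1-\gamma)\rho^2}\,\mathbb E\sum_{i\notin S}\|\Sigma e_i\|^2.$$

Let $\Pi$ be the projection onto the column space of $\mathbf P$. Then $\Sigma_{ii}=\langle\Sigma e_i,\Pi e_i\rangle\le\|\Sigma e_i\|\,\Pi_{ii}^{1/2}$. We also have

$$\mathbb E\sum_{i\notin S}\Sigma_{ii}=(1-\gamma)\rho\,\mathcal M(\gamma),\qquad\mathbb E\sum_{i\notin S}\Pi_{ii}\le(1-\gamma)d.$$

The Cauchy–Schwarz inequality now gives $-\mathcal B'\ge\mathcal M^2/d\ge\mathcal B^2/d$. We may assume that $\mathcal B(\gamma)>0$, in which case

$$0<\frac1{\mathcal B(u)}\le\frac1{\mathcal B(\gamma)}-\frac{\gamma-u}d\qquad(0\le u\le\gamma).\tag{1}$$

In particular $\mathcal B(\gamma)\le d/\gamma$.

Apply this last bound to layer $r$ alone, whose columns have mixture law $\mu_r$. Its leave-one-out risk satisfies $\mathcal M_r(u)\le2d_0/u$. Writing $m_i^r$ for its predictors, Pythagoras' theorem gives

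$$\mathcal M(u)=\operatorname{av}_r\Bigl[\mathcal M_r(u)+\sum_i\mathbb E_{\mu_r}(m_i^r-m_i)^2/\rho\Bigr].$$

Since $\mathrm{KL}(\mu_r\|\mu)\le\log k$, Proposition 8 and (1) yield

$$-d\log\Bigl(1-\frac{(\gamma-\delta)\mathcal B(\gamma)}d\Bigr)\le\int_\delta^\gamma\mathcal B(u)\,du\le2\log k+2d_0\log\frac1\delta.$$

The claim follows because $t\mapsto d(1-e^{-t/d})$ is increasing and 1-Lipschitz on $t\ge0$. ∎

For $b=(j,t)$, let $\mathbf P^{ab}$ be obtained from $\mathbf P$ by replacing row and column $j$ of layer $t$ with $\mathbf P_a$. This raises the rank of that layer by at most two, and the rank of the unfolding by at most one. If $a$ is not in layer $t$, then columns $a$ and $b$ of $\mathbf P^{ab}$ both equal $\mathbf P_a$.

**Proposition 10.** *For each $a$, the law of $\mathbf A$ under $\mathbf P^{ab}$, averaged over $b$, is within $(e^\Delta/N)^{1/2}$ in total variation of its law under $\mathbf P$.*

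*Proof.* The likelihood ratio of $\mathbf P^{ab}$ to $\mathbf P$ is $L_{ab}=f_a(\mathbf A_b)/f_b(\mathbf A_b)$, which has mean one and second moment at most $e^\Delta$. Ratios from different layers are independent. Distinct columns $(j,t)$ and $(j',t)$ share one entry, of mean $p=\mathbf P^{(t)}_{jj'}$, so their ratios have covariance

$$\frac{(\mathbf P_{j'a}-p)(\mathbf P_{ja}-p)}{p(1-p)}.$$

By the inequality $2xy\le x^2+y^2$, these covariances sum to at most $n\Delta$ within a layer. Thus $\operatorname{Var}(\operatorname{av}_bL_{ab})\le(e^\Delta+\Delta)/N$. The total variation distance is at most half the square root of this. ∎

Finally we need a form of the soft-covering lemma [14].

**Proposition 11.** *Let $L_1,\dots,L_k\ge0$ have mean one. Suppose that $\mathbb E[L_r1\{L_r>L_*\}]\le\alpha$ for all $r$, and that $\mathbb E[L_rL_s]\le1+\beta$ whenever $|r-s|\ge w$, where $w\ge1$ and $\beta\ge0$. Then*

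$$\mathbb E|\operatorname{av}_rL_r-1|\le2\alpha+(2wL_*/k+\beta+2\alpha)^{1/2}.$$

*Proof.* The average of the variables $L_r1\{L_r\le L_*\}$ has mean in $[1-\alpha,1]$ and second moment at most $2wL_*/k+1+\beta$. It is within $\alpha$ of $\operatorname{av}_rL_r$ in $L^1$. ∎

### Proof of Theorem 1

Write $\mathbb E_{ab}$ for expectation under $\mathbf P^{ab}$, which belongs to $\mathcal P$. We apply Proposition 10, and then stability for the pairs $a,b$ lying in different layers:

$$\begin{aligned}R(\mathbf P)&\ge\operatorname{av}_{a,b}\mathbb E_{ab}\bigl[\ell(\mathbf P_a,\hat{\mathbf P}_a)\wedge\Delta\bigr]-\Delta(e^\Delta/N)^{1/2}\\&\ge\operatorname{av}_{a,b}\mathbb E_{ab}\bigl[\ell(\mathbf P_a,\hat{\mathbf P}_b)\wedge\Delta\bigr]-\Delta\bigl(\varepsilon+k^{-1}+(e^\Delta/N)^{1/2}\bigr).\end{aligned}$$

Fix $b$ and let $a$ be uniform. Under $\mathbf P^{ab}$ we have $\mathbf A_b\sim f_a$, and the remaining edges are independent of $(a,\mathbf A_b)$. So $\hat{\mathbf P}_b$ is a randomised estimator of $\mathbf P_a$ from a single draw of $f_a$.

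The convex hull of the columns of $\mathbf P$ has $\ell$-diameter at most $\Delta$. Projecting $\hat{\mathbf P}_b$ onto it gives an estimator with loss at most $\ell(\mathbf P_a,\hat{\mathbf P}_b)\wedge\Delta$. The expected loss of that estimator is at least $\mathcal B(1)$. ∎

### Proof of Theorem 2

*Stability.* Let $a=(j,r)$, and condition on the sets $T_1,T_2,S$ of a round in which $j\notin T_1\cup T_2$. The map $\Phi$ is built from edges meeting $T_1\cup T_2$, as is $\mathbf U$ in the first round. It reads only the coordinates in $S$, and those entries of $\mathbf A_a$ are not among these edges. We may therefore replace $\mathbf A_a$ by an independent draw $x\sim f_a$.

It follows that the law of $(\mathbf U,\hat{\mathbf Y}_a)$ is within $2\delta$ of the law of $(\mathbf U,\mathbf U^\top\Phi(x))$, where $\Phi$ comes from the first round. The latter law depends on $a$ only through $\mathbf P_a$. This proves strong $4\delta$-stability.

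*Risk.* The round used by $j$ is a generic round conditioned on an event of probability $1-2\delta$. Hence

$$\mathbb E\,\ell(\mathbf P_a,\Phi(\mathbf A_a))\le(1-2\delta)^{-1}\,\mathbb E\,\ell(\mathbf P_a,\Phi(x)),\tag{2}$$

with an unconditioned round on the right. Now let $a$ be uniform, and put

$$E_l=\mathbb E\sum_{i\notin T_l}(\mathbf P_{ia}-\phi_l(x)_i)^2/\rho,$$

so that $E_1=E_2$. Given that $i\notin T_2$, the value $\phi_2(x)_i$ does not depend on where $i$ was placed. The coordinates in $T_1$ therefore contribute $\delta E_2/(1-\delta)$, and $\mathbb E\,\ell(\mathbf P_a,\Phi(x))=E_1/(1-\delta)$.

Condition on $T_1$ and $\tilde{\mathbf P}^1$. Then $S$ is a $u$-sample of the complement of $T_1$, where $u=\gamma/(1-\delta)$ is uniform on a subinterval of $[0,1]$ of length at least $\delta$. Also $\phi_1(x)_i=\tilde m_i$, where $\tilde\mu$ is the mixture generated by the columns of $\tilde{\mathbf P}^1$. By convexity,

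$$\mathrm{KL}(\mu\|\tilde\mu)\le(2/c)\operatorname{av}_a\ell(\mathbf P_a,\tilde{\mathbf P}^1_a).$$

We split $\mathbb E(\mathbf P_{ia}-\tilde m_i)^2$ into $\mathbb E(\mathbf P_{ia}-m_i)^2+\mathbb E(m_i-\tilde m_i)^2$. By Propositions 8 and 7, the second terms contribute at most $C\delta^{-3}$ to $E_1$. The first terms contribute $(1-\delta)\mathbb E\mathcal M(\gamma)$, since given $\gamma$ the set $S\setminus\{i\}$ is a $\gamma$-sample independent of the placement of $i$. Thus

$$\mathbb E\,\ell(\mathbf P_a,\Phi(x))\le\mathcal M(1-3\delta)+C\delta^{-3}.\tag{3}$$

Projection onto the span of $\mathbf U$ adds at most $\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf P\|_F^2/(N\rho)$ to the average loss. Since $\mathbf P$ has rank at most $d$, the Eckart–Young theorem gives $\|(\mathbf I-\mathbf U\mathbf U^\top)\mathbf P\|_F\le2\|\tilde{\mathbf P}^1-\mathbf P\|_F$. The added risk is therefore $O(\delta^{-2})$. Combining this with (2), (3) and Proposition 9 completes the proof. ∎

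### Proof of Theorem 3

Since $\Psi\asymp\min(d,\log k)\to\infty$, part 2 follows from Theorem 2 and Proposition 9. We prove part 1 by placing one stray node in every layer.

*Step 1: the prior.* Fix $s>0$ and $\eta\in(0,1)$, and let $\zeta$ be standard normal. By finely quantising $\mathcal N(0,s)$, choose a variable $g$ with finitely many values such that

$$\operatorname{Var}g\le s,\qquad v:=\mathbb E\operatorname{Var}(g\mid g+\zeta)\ge\frac s{1+s}-\eta.$$

The mutual information between $g$ and $g+\zeta$ is at most $\frac12\log(1+s)$. Put

$$m=\min\Bigl(d-2,\Bigl\lfloor\frac{2(1-\eta)\log k}{\log(1+s)}\Bigr\rfloor\Bigr),\qquad h=\Bigl\lfloor\frac{n-1}m\Bigr\rfloor,\qquad\omega=(\rho/h)^{1/2}.$$

Then $m\to\infty$, $h\rho\to\infty$ and $\omega=o(\rho)$. Let $\rho_0=\rho-2\omega\max|g|$.

Choose $m$ disjoint blocks of $h$ nodes among the first $n-1$. Draw a *codebook* of independent copies $g_{rl}$ of $g$, for $r\le k$ and $l\le m$. Let $g_r(i)=g_{rl}$ for $i$ in block $l$, and $g_r(i)=0$ outside the blocks. Set

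$$\mathbf P^{(r)}_{ij}=\rho_0+\omega\bigl(g_r(i)+g_r(j)\bigr)\qquad(i,j<n).$$

Call $a=(j,r)$ *regular* if $j$ lies in a block. All but a fraction $o(1)$ of the columns are regular. Let $q_a$ consist of the first $n-1$ entries of $\mathbf P_a$, and in this proof let $f_a$ be the product law with mean $q_a$.

Draw regular columns $a_1,\dots,a_k$ independently and uniformly. In layer $t$, give node $n$ the connection probabilities $q_{a_t}$ and the loop probability $\rho_0$. The layers have rank at most four and the unfolding has rank at most $m+2$, so $\mathbf P\in\mathcal P$ for large $n$. All distances $\ell(q_a,q_b)$ are bounded by a deterministic $H=O(m)$.

*Step 2: knowing the codebook does not help.* Let $a=(j,r)$ be a uniform regular column and let $x\sim f_a$. Condition on $j$, fix a block $l$ not containing $j$, and put $y=(g_r(j),g_{rl},x)$. Let $Q(y\mid g_r)$ be the conditional law of $y$, and $Q(y)$ its marginal law.

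Given $g_r(j)$, each block $l'$ not containing $j$ provides an independent sufficient statistic, with law $\mathrm{Bin}(h,\rho_0+\omega g_r(j)+\omega g_{rl'})$. Since $h\rho\to\infty$ and $\rho\to0$, its likelihood ratios converge jointly in law to those of $g_{rl'}+\zeta$. The alphabet is finite, so the mutual information and the Bayes risk converge too.

The quantity $\iota=\log(Q(y\mid g_r)/Q(y))$ is a bounded term plus $m-2$ conditionally independent block terms. These have bounded variance, since each is bounded above and falls below $-u$ with probability at most $e^{-u}$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\iota\le\tfrac m2\log(1+s)+o(m)\le(1-\eta/2)\log k.\tag{4}$$

Apply Proposition 11 to $L_r=Q(y\mid g_r)/Q(y)$, with $y\sim Q$ independent of the codebook, $w=1$, $\beta=0$ and $L_*=k^{1-\eta/2}$. By (4) we may take $\alpha=o(1)$. Hence the true joint law of the codebook and $y$ is within $o(1)$ of the product law in total variation.

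Any estimator of the bounded variable $g_{rl}$ from the codebook, $j$, $g_r(j)$ and $x$ therefore has mean squared error at least $v-o(1)$. Since $h\omega^2=\rho$, summing over blocks shows that the Bayes risk for estimating $q_a$ from the codebook and $x$ is at least $m(v-o(1))$.

We record a second consequence of (4). Let $\mu$ be the law of $x$ given the codebook, and $\bar\mu$ its unconditional law. The law $Q$ depends on $j$ only through its block, so $f_a(x)=e^\iota Q(y)\le e^\iota m\bar\mu(x)$. As $\mathbb E[\bar\mu(x)/\mu(x)]=1$ and $m=O(\log k)$,

$$\mathbb P\bigl(f_a(x)/\mu(x)>k^{1-\eta/3}\bigr)\to0.\tag{5}$$

*Step 3: copied columns have large error.* Put $e(a)=\ell(\mathbf P_a,\hat{\mathbf P}_a)\wedge H$. Fix $t$ and let $b=(n,t)$. Changing the single loop probability $\mathbf P^{(t)}_{nn}$ makes column $b$ equal to column $a_t$. This keeps $\mathbf P$ in $\mathcal P$ and changes the law of the data by at most $\rho$. Stability then gives

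$$\mathbb E\,e(a_t)\ge\mathbb E\bigl[\ell(\mathbf P_{a_t},\hat{\mathbf P}_b)\wedge H\bigr]-H(\varepsilon+2\rho).$$

Let $x_t$ consist of the first $n-1$ entries of $\mathbf A_b$. Given the codebook, the remaining edges are independent of $(a_t,x_t)$. Discard coordinate $n$ and project onto the convex hull of the $q_a$, as in the proof of Theorem 1. Step 2 then gives $\mathbb E\,e(a_t)\ge m(v-o(1))$.

*Step 4: copied columns are typical.* For $a=(j,r)$, the error $e(a)$ is determined by the codebook, $a$, $a_r$, $\mathbf A$ and the randomness of the procedure. We compare two ways of choosing $a$: independently of everything else, or as $a_t$ for a uniform $t$.

In the second case $t\ne r$ with probability $1-1/k$. Conditional on this, the joint law of the listed variables has density

$$\operatorname{av}_{t\ne r}\frac{f_a(x_t)}{\mu(x_t)}$$

with respect to their law in the first case. In the first case, these terms are conditionally independent with mean one. By (5) and Proposition 11, the two laws are within $o(1)$ in total variation. Hence

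$$\sup_{\mathcal P}R\ge\mathbb ER(\mathbf P)\ge m(v-o(1)).$$

*Step 5: optimisation.* Pass to a subsequence along which $\log k/d\to\beta_*\in[0,\infty]$. We let $\eta\to0$ after $n\to\infty$, and choose $s$ as follows.

- If $0<\beta_*<\infty$, take $s=e^{2\beta_*}-1$. The bound is asymptotically $d(1-e^{-2\beta_*})$.
- If $\beta_*=\infty$, let $s\to\infty$. The bound is asymptotically $d$.
- If $\beta_*=0$, let $s\to0$. The bound is asymptotically $2\log k$.

In each case it is asymptotic to $\Psi$. ∎

### Proof of Theorem 4

There is a constant $\theta<1$ such that, for all states $y,y'$ and all $r,s$,

$$\bigl|\mathbb P(Z^{(s)}_i=y'\mid Z^{(r)}_i=y)/\pi_{y'}-1\bigr|\le C\theta^{|r-s|}.\tag{6}$$

Let $a=(j,r)$ be uniform, $x\sim f_a$ and $z=Z_j^{(r)}$.

*Lower bound.* For small $c_0$ we have $e^\Delta\le n^{1/8}$, so the error term in Theorem 1 is $o(\lambda)$. It remains to bound $\mathbb E\mathcal B(1)$ from below, and we may reveal $j$ and $z$ to the oracle.

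Fix $z$ with $\tau I_z<1$ and a node $i\ne j$. Put $y=(z,Z_i^{(r)},x)$, with conditional law $Q(y\mid Z^{(r)})$ and marginal law $Q(y)$. The logarithm of their ratio is a bounded term plus

$$\sum_{l\ne i,j}\log\frac{\mathrm{Bern}(\rho\mathbf B_{Z_l^{(r)}z})(x_l)}{\mathrm{Bern}(\rho\bar B_z)(x_l)}.$$

This sum has mean $\lambda I_z+o(\lambda)$ and variance $O(\lambda)$. For some $\eta>0$, the ratio is therefore at most $k^{1-\eta}$ with probability $1-o(1)$.

Now draw $y$ from $Q(\cdot\mid z)$ independently of the memberships, and put $L_r=Q(y\mid Z^{(r)})/Q(y)$. The expectation $\mathbb E[L_rL_s]$ factorises over nodes. Each $l\ne i,j$ contributes

$$1+\frac{\rho\operatorname{Cov}\bigl(\mathbf B_{Z_l^{(r)}z},\mathbf B_{Z_l^{(s)}z}\bigr)}{\bar B_z(1-\rho\bar B_z)},$$

and the nodes $i,j$ contribute at most $1+C\theta^{|r-s|}$ each. By (6), $\mathbb E[L_rL_s]\le\exp(C\lambda\theta^{|r-s|})$.

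Proposition 11, with $w=\lambda$, shows that given $z$ the memberships and $y$ are independent up to $o(1)$ in total variation. Under independence only $x_i$ carries information about $Z_i^{(r)}$, and it vanishes with probability $1-O(\rho)$. The Bayes risk for $\mathbf B_{Z_i^{(r)}z}$ is thus at least $V_z-o(1)$. Summing over $i$ and averaging over $z$ gives $\mathbb E\mathcal B(1)\ge\lambda(V-o(1))$.

*Upper bound.* Since $\delta^{-3}=o(\lambda)$, Theorem 2 reduces the claim to exhibiting a good rule for the oracle when $\gamma=1-3\delta\to1$.

Let $f_{s,z'}$ be the likelihood of $x_S$ under the behaviour of community $z'$ in layer $s$. Let $\bar f_{z'}$ be its likelihood under the constant vector $\rho\bar B_{z'}$, and put $\bar f=\sum_{z'}\bar f_{z'}$. Choose $\eta>0$ such that $\tau I_{z'}>1$ implies $\tau I_{z'}>1+2\eta$.

If $\max_{s,z'}f_{s,z'}\ge k^{1+\eta}\bar f$, the rule *accepts* and returns a maximising behaviour. Otherwise it returns the constant vector with entries $\min(\rho,|x_S|/n)$, where $|x_S|$ counts the revealed edges. The loss is at most $\lambda$, and each of the following statements holds with probability $1-o(1)$.

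- No layer with $|s-r|\ge\lambda$ reaches the threshold. Indeed, when $|x_S|\le2\lambda$, (6) gives $\mathbb E[f_{s,z'}\mid Z^{(r)},S,x]\le2\bar f$. Markov's inequality and a union bound leave a probability of at most $2Kk^{-\eta}$.
- None of the $O(\lambda)$ remaining candidates has both loss above $\sqrt\lambda$ and likelihood at least $f_{r,z}$. For each of them, the Bhattacharyya bound gives a probability of at most $\exp(-\gamma\sqrt\lambda/8)$.
- If $\tau I_z>1$, the rule accepts. Indeed, $\log(f_{r,z}/\bar f_z)=\lambda I_z+o_{\mathbb P}(\lambda)$. Moreover $\bar f/\bar f_z=O_{\mathbb P}(1)$, because given $z$ the law of $x_S$ is within $\rho$ of $\bar f_z$.
- The constant vector has loss $\lambda V_z+o(\lambda)$, by the law of large numbers.

The first two statements show that acceptance entails a loss of at most $\sqrt\lambda$. The expected loss is therefore at most $\lambda(V+o(1))$. ∎

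### Proof of Theorem 5

*Part 1.* We code the communities as $\pm1$ and put $s_a=Z_j^{(r)}Z_1^{(r)}$ for $a=(j,r)$. The halfspaces assign to each $y\in\mathbb R^D$ a pattern $v(y)\in\{\pm1\}^k$. The set $\mathcal H$ of these patterns has at most $(k+1)^D$ elements.

We count the possible sets $\mathcal H$ by the method of [2]. Each is determined by the signs of the minors of the $(k+1)\times(D+1)$ coefficient matrix of the hyperplanes, including the hyperplane at infinity. There are at most $2^{k+D+2}$ minors, each of degree at most $D+1$ in $k(D+1)$ variables. Any $m$ real polynomials of degree at most $e$ in $u\le m$ variables have at most $(Cem/u)^u$ sign patterns [19]. So there are at most $e^M$ sets $\mathcal H$, with $M=O(k^3)$. This remains true after closing the family under sign changes of coordinates, which we do.

Fix the memberships, write $r(a)$ for the layer of $a$, and define

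$$g_{\mathcal H}(x)=\max_{v\in\mathcal H}\operatorname{av}_af_a(x)1\{v_{r(a)}=s_a\},\qquad G_{\mathcal H}=\sum_xg_{\mathcal H}(x).$$

As in the proof of Theorem 1, Proposition 10 and stability bound the accuracy by

$$\mathbb E\operatorname{av}_{a,b}L_{ab}1\{v_{r(a)}(\hat{\mathbf Y}_b)=s_a\}+o(1)\le\mathbb E\max_{\mathcal H}\operatorname{av}_b\frac{g_{\mathcal H}(\mathbf A_b)}{f_b(\mathbf A_b)}+o(1).$$

Each ratio has mean $G_{\mathcal H}$. It is bounded by $\operatorname{av}_aL_{ab}$, whose second moment is at most $e^\Delta\le n^{1/8}$. Capping the ratios at $n^{1/4}$ therefore costs at most $n^{-1/8}$.

Every edge affects at most two columns. Finner's inequality [9] thus gives $\mathbb E\prod_bF_b\le\prod_b(\mathbb EF_b^2)^{1/2}$ for non-negative functions $F_b$ of $\mathbf A_b$. Together with Hoeffding's lemma, this bounds the expected maximal deviation of the capped averages by $n^{1/4}(M/N)^{1/2}=o(1)$. The accuracy is consequently at most $\max_{\mathcal H}G_{\mathcal H}+o(1)$, a bound which does not depend on the procedure.

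We now average over the memberships. By closure under sign changes, we may replace $s_a$ by $Z_j^{(r)}$. The number $G_{\mathcal H}$ is the best success probability among rules which map $x$ to a pattern in $\mathcal H$. Changing all the memberships of one node alters it by at most $\rho+1/n\le2\rho$. McDiarmid's inequality gives

$$\mathbb E\max_{\mathcal H}G_{\mathcal H}\le\max_{\mathcal H}\mathbb EG_{\mathcal H}+C\lambda(M/n)^{1/2},$$

and the last term is $o(1)$.

Finally, fix $\mathcal H$. Let $\bar f$ be the product law with constant mean $\rho(p+q)/2$, and let $L_r^\pm$ be the likelihood ratios to $\bar f$ of the two behaviours in layer $r$. The community proportions are within $O(n^{-1/2})$ of $1/2$ in mean, so

$$\mathbb EG_{\mathcal H}\le\frac12+\frac1{4k}\,\mathbb E\max_{v\in\mathcal H}\sum_rv_r\bigl(L_r^+(x)-L_r^-(x)\bigr)+o(1),$$

where $x\sim\bar f$ is independent of the memberships.

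Choose $\eta>0$ with $\tau I+\eta<1-\kappa$, and cap the ratios at $L_*=k^{\tau I+\eta}$. By the mean and variance computation in the proof of Theorem 4, this costs $o(1)$. Given $x$, the capped differences are independent and symmetric, with second moments at most $2L_*$. The maximal inequality for Rademacher sums bounds the middle term by $C(L_*D\log k/k)^{1/2}$, which tends to zero.

*Part 2.* Split the layers into $D$ nearly equal groups, each of size $k^{1-\kappa+o(1)}$. In each round, use the same sets $T_1,T_2,S$ to construct a map $\Phi_g$ from the layers of each group $g$, with $\delta=\lambda^{-1/4}$. Put $\ell_0=\lambda(p-q)^2/16$.

For every column $a$, let coordinate $g$ of $\hat{\mathbf Y}_a$ equal one if

$$\ell\bigl(\Phi_g(\mathbf A_a),\tilde{\mathbf P}^1_{(1,r)}\bigr)\le\ell_0\quad\text{for some layer }r\text{ in group }g,$$

and zero otherwise. For $r$ in group $g$, let $H_r=\{y:y_g\ge1/2\}$. The stability argument of Theorem 2 applies unchanged.

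With probability $1-o(1)$, the $2k$ behaviours are at mutual $\ell$-distance at least $(8-o(1))\ell_0$. Since $\tau I/(1-\kappa)>1$, (3) and the proof of Theorem 4 show that $\Phi_g$ has risk $o(\lambda)$ on its own group. By Proposition 7 and exchangeability of the nodes, all but a fraction $o(1)$ of the reference vectors $\tilde{\mathbf P}^1_{(1,r)}$ have loss $o(\lambda)$.

Each exceptional reference vector is within $\ell_0+o(\lambda)$ of at most one behaviour, and so affects at most one layer. In every other layer with an accurate reference vector, each accurately denoised column is classified correctly. Conditioning on the round costs a factor $(1-2\delta)^{-1}$ in the error probability, as in (2). ∎

### Proof of Proposition 6

Let $m=\min(d-1,k,\lfloor\lambda\rfloor)$. Take orthonormal discrete cosine vectors $u_1,\dots,u_m$, orthogonal to the constant vector and with entries at most $(2/n)^{1/2}$ in modulus. Collect them in a matrix $\mathbf U$.

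Put $\rho_0=(1+c)\rho/2$ and $\theta=(1-c)/64$. For each $l\le m$, let $\lfloor k/m\rfloor$ layers equal $\rho_0\mathbf 1\mathbf 1^\top+\theta\lambda u_lu_l^\top$, and let the remaining layers equal $\rho_0\mathbf 1\mathbf 1^\top$. Then $\mathbf P\in\mathcal P$, and there is an $N\times m$ matrix $\mathbf V$ with orthonormal columns such that

$$\mathbf P\mathbf V=s\mathbf U,\qquad s^2m\ge\theta^2\lambda N\rho/2.$$

Write $\mathbf E=\mathbf A-\mathbf P$, $\mathbf F=\mathbf M\mathbf A-\mathbf P$ and $t=\operatorname{tr}(\mathbf U^\top\mathbf M\mathbf U)/m$. The matrix $\mathbf D=\mathbb E[\mathbf E\mathbf E^\top]$ is diagonal, with entries within $2\theta N\rho$ of $N\rho_0(1-\rho_0)\ge N\rho/4$. Expanding the squares and using independence of distinct edges gives

$$\mathbb E\|\mathbf E\mathbf V\|_F^2\le m\lambda,\qquad\mathbb E\|\mathbf E^\top\mathbf U\|_F^2\le mN\rho,$$

$$\mathbb E\|\mathbf P\mathbf E^\top\mathbf U\|_F^2+\mathbb E\|(\mathbf E\mathbf E^\top-\mathbf D)\mathbf U\|_F^2\le Cm(N\rho)^2/k.$$

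With probability at least $1/2$, all three quantities are at most six times these bounds. We work on this event.

If $t\le1/2$, the identity $\operatorname{tr}(\mathbf U^\top\mathbf F\mathbf V)=sm(t-1)+\operatorname{tr}(\mathbf U^\top\mathbf M\mathbf E\mathbf V)$ gives, for large $k$,

$$\|\mathbf F\|_F\ge s\sqrt m/2-\|\mathbf E\mathbf V\|_F\ge s\sqrt m/4.$$

If $t>1/2$, then for large $k$,

$$\begin{aligned}\operatorname{tr}(\mathbf U^\top\mathbf F\mathbf E^\top\mathbf U)&=\operatorname{tr}(\mathbf U^\top\mathbf M\mathbf E\mathbf E^\top\mathbf U)+\operatorname{tr}(\mathbf U^\top(\mathbf M-\mathbf I)\mathbf P\mathbf E^\top\mathbf U)\\&\ge mN\rho\bigl(\tfrac18-2\theta-Ck^{-1/2}\bigr)\ge mN\rho/16.\end{aligned}$$

The left side is at most $\|\mathbf F\|_F(6mN\rho)^{1/2}$. In both cases $\|\mathbf F\|_F^2/(N\rho)\ge m/C$, which proves the claim. ∎
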